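\documentclass{llncs}
\usepackage{amsmath,amssymb}
\usepackage[utf8]{inputenc}
\DeclareMathOperator{\nnz}{\mathtt{nnz}}
\newcommand{\tO}{\tilde{O}}

\begin{document}

\title{The Input/Output Complexity of Sparse Matrix Multiplication, Simplified}
\author{Claude}
\date{Autonomous unpublished manuscript}
\institute{}
\maketitle

\begin{abstract}
We revisit the multiplication of sparse matrices over a semiring in external
memory, with memory size $M$ and block size $B$. Pagh and Stöckel (2014) showed
that $\tO\big(\frac NB\big(1+\min\big(\sqrt{Z/M},N/M\big)\big)\big)$ I/Os
suffice for $N$ nonzero inputs and $Z$ nonzero outputs, even if terms cancel.
Their proof combines distinct-element sketches, a recursive coloring that
balances the output, and compressed matrix multiplication.

We give a short proof that needs none of the three. The matrices are cut
greedily according to their \emph{input} size, which lets us compute any given
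list of output entries within the bound. A quadtree search finds the list.
Cancellation is handled by the fact that $s$ and $s+x$ cannot both be zero when
$x\neq0$. The only outside result used is external merge sort.
\end{abstract}

\section{Introduction}

This paper is about the number of block transfers needed to multiply two sparse
matrices that do not fit in internal memory. Hong and Kung~\cite{HK} answered the
corresponding question for dense matrices over a semiring. Pagh and
Stöckel~\cite{PS} answered it for sparse matrices, up to polylogarithmic
factors, in terms of the numbers of nonzeros in the input and the output.

Their algorithm divides the product into subproblems whose outputs fit in
memory. Most of the work comes from the fact that the output is unknown: its
distribution must be estimated, the estimates must stay accurate through a
recursion, and each part must be decoded from a sketch. Our contribution is a
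proof in which the output is never balanced. If the subproblems have equally
small inputs, one with many outputs can simply be scanned many times. The total
cost then depends on the number of outputs and not on where they lie.

\subsection{Preliminaries}

Let $A$ and $C$ be $U\times U$ matrices over a semiring $R$, whose multiplication
need not be commutative. By padding with zeros we take $U\ge2$ to be a power of
two. Indices range over $[U]=\{0,\dots,U-1\}$, and logarithms are binary. In
$[AC]_{i,j}=\sum_k[A]_{i,k}[C]_{k,j}$ we call $(i,j)$ the \emph{position} and $k$
the \emph{inner index}. Nonzero terms may \emph{cancel}, that is, sum to zero. We
write $\nnz(\cdot)$ for the number of nonzero entries, and put
$N=\nnz(A)+\nnz(C)$ and $Z=\nnz(AC)$.

\medskip\noindent
{\bf External memory model.}
In the model of~\cite{AV}, one I/O moves a block of $B$ words between the disk
and a memory of $M$ words, and computation in memory is free. A word holds a
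semiring element with its coordinates. As in the upper bound of~\cite{PS},
semiring elements may only be copied, added, multiplied and tested for equality,
and the input is at least as large as memory: $N\ge M$. The notation $\tO$ hides
factors polylogarithmic in $N$ and $U$.

We take $M/B$ to exceed a suitable constant. (If merely $M\ge2B$, use a constant
fraction of each block, at a constant factor in cost.) Fix an integer
$m=\Theta(M)$ small enough that a few arrays of length $m$ and a few blocks fit
in memory together. Merge sort orders $n\ge M$ words in
$O(\frac nB\log\frac{2n}M)$ I/Os~\cite{AV}.

\medskip\noindent
{\bf The problem.}
Each matrix is given as a list of its nonzero entries, in any order. The
algorithm must \emph{emit} every nonzero entry of $AC$ exactly once, in any
order, and need not write it to disk. It is not told $Z$.

\subsection{Related work}

The proof in~\cite{PS} estimates the row and column sizes of $AC$ within a factor
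$1\pm1/\log U$ by $F_0$ sketches. It colors rows and columns recursively from
these estimates, and recovers each subproduct by Pagh's compressed matrix
multiplication~\cite{Pagh}. Later output sensitive algorithms that allow
cancellation work over fields~\cite{JS} or rings~\cite{ABFK,BGGW,Graia}. They too
compress the output, by hashing or by sparse recovery. We know of no other proof
of the I/O bound for general semirings with cancellation.

The ideas we combine have the following sources. Testing a product with random
$0/1$ vectors is due to Freivalds~\cite{Fre}. Williams and Yu~\cite{WY} locate
the nonzeros of a product by splitting it into quadrants and discarding those
that a random test finds empty. This recursion is discussed in~\cite{PS}, where
it is replaced by a balanced one. Abboud, Bringmann, Fischer and
Künnemann~\cite{ABFK} obtain a small superset of the support, level by level,
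from products in which adjacent rows have been added together. Our search follows
these two papers.

Computing given entries of a product, known as \emph{masked} multiplication, is
closely related to listing triangles. Our Lemma~\ref{lem:masked} is the
counterpart of the I/O bounds of Pagh and Silvestri~\cite{PSil} and of Hu, Qiao
and Tao~\cite{HQT} for that problem. Dividing indices into light groups and heavy
singletons is a standard device, used in~\cite{HQT} and in the parallel matrix
multiplication of Hu and Yi~\cite{HY}. The output insensitive algorithm
of~\cite{PS} applies it to the rows of $A$.

What we add is the observation that the plain quadrant search, run on top of
such a partition, already attains the optimal bound over every semiring, and that
uniform sampling suffices for the size test.

\subsection{Results}

We give a new proof of the main theorem of~\cite{PS}.

\begin{theorem}[Pagh and Stöckel]\label{thm:main}
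Let $A$ and $C$ be $U\times U$ matrices over a semiring, with
$N=\nnz(A)+\nnz(C)\ge M$ and $Z=\nnz(AC)$.
\begin{enumerate}
\item[(a)] The nonzero entries of $AC$ can be emitted, with probability at least
$1-1/U$, in $\tO\big(\frac NB(1+\sqrt{Z/M})\big)$ I/Os.
\item[(b)] They can be emitted deterministically in $O(N^2/(MB))$ I/Os.
\item[(c)] The cases $Z>4N^2/M$ and $Z<N^2/(4M)$ can be told apart, with
probability at least $1-1/U$, in $\tO(N/B)$ I/Os.
\end{enumerate}
\end{theorem}

The cases in (c) are exactly those in which $N\sqrt Z/(B\sqrt M)$ and $N^2/(MB)$
differ by more than a factor of two. The term $N/B$ in (a) is the unavoidable
cost of reading the input, and matters only when $Z<M$. It is left implicit in
the statement in~\cite{PS}, whose algorithm also pays it.

The proof gives slightly more. Algorithm (a) never emits a wrong entry, and in
every execution it meets the smaller of the bounds (a) and (b), up to
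polylogarithmic factors, without using (c).

For completeness we also prove the matching lower bound. There the argument is
essentially that of~\cite{PS}, and we claim no novelty.

\begin{theorem}[Pagh and Stöckel]\label{thm:lower}
Given positive integers $N$ and $Z<N^2$, there are matrices over a semiring with
$\nnz(A),\nnz(C)\le N$ and $\nnz(AC)\le Z$ on which every correct execution takes
$\Omega\big(\frac NB\min(\sqrt{Z/M},N/M)\big)$ I/Os.
\end{theorem}

\noindent
{\bf Paper structure.}
Section~\ref{sec:size} introduces the basic scan and derives part (c) from it.
Section~\ref{sec:upper} proves part (b) and then part (a).
Section~\ref{sec:lower} proves Theorem~\ref{thm:lower}.

\section{Matrix output size test}\label{sec:size}

\begin{lemma}\label{lem:scan}
If two matrices are sorted by inner index, the entries of their product at any
$m$ given positions can be computed in one scan.
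\end{lemma}

\begin{proof}
Read both lists together, one inner index $k$ at a time. For each position
$(i,j)$ keep an accumulator and two slots, which catch $[A]_{i,k}$ and
$[C]_{k,j}$ as they pass. When $k$ is finished, add the product of the slots to
the accumulator and reset the slots to zero. \qed
\end{proof}

This is already enough for the size test, because near the threshold $Z=N^2/M$
about one position in $M$ is nonzero.

\begin{proof}[Theorem~\ref{thm:main}, part (c)]
By sorting, renumber the nonzero rows of $A$ consecutively from $0$, and likewise
the nonzero columns of $C$. All nonzeros of $AC$ now lie in $[N]\times[N]$. Let
$\tau=2\log U$ and draw $\tau M$ independent uniform positions from this square.
Sort by inner index and evaluate the positions with $O(\log U)$ scans, by
Lemma~\ref{lem:scan}. Report that $Z$ is large if the number $X$ of nonzero
results exceeds $\tau$.

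The variable $X$ is binomial with mean $\mu=\tau MZ/N^2$, so
$\mathrm{E}[2^X]\le e^{\mu}$ and $\mathrm{E}[2^{-X}]\le e^{-\mu/2}$. Apply
Markov's inequality. If $Z<N^2/(4M)$, then $\mu<\tau/4$ and
$\Pr[X>\tau]\le(e^{1/4}/2)^\tau$. If $Z>4N^2/M$, then $\mu>4\tau$ and
$\Pr[X\le\tau]\le(2/e^2)^\tau$. Both bounds are below $2^{-\tau/2}=1/U$. \qed
\end{proof}

\section{Cache-aware upper bound}\label{sec:upper}

Both algorithms use the same partition, with a parameter $D\le N$ satisfying
$D=\Omega(M)$. Cut $A$ greedily into \emph{strips} $A_1,A_2,\dots$ of consecutive
rows: a strip takes the next row, and then takes further rows as long as its
number of nonzeros stays at most $D$. Thus every strip is \emph{light}, meaning
that it has at most $D$ nonzeros, or else is a single row. Two consecutive strips
together have more than $D$ nonzeros, so there are $O(N/D)$ strips. Cut $C$ in
the same way into strips $C_1,C_2,\dots$ of columns. This takes one scan once $A$
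is sorted by row and $C$ by column.

Every position belongs to exactly one product $A_sC_t$. Scanning all pairs of
strips takes
\begin{equation}\label{eq:pairs}
\sum_{s,t}O\Big(\frac{D+\nnz(A_s)+\nnz(C_t)}{B}\Big)=O\Big(\frac{N^2}{DB}\Big)
\end{equation}
I/Os, where the term $D/B=\Omega(1)$ covers partly filled blocks.

\subsection{Output insensitive algorithm}

\begin{proof}[Theorem~\ref{thm:main}, part (b)]
Sort $A$ in row-major and $C$ in column-major order, using
$O(\frac NB\log\frac{2N}M)=O(N^2/(MB))$ I/Os. Form strips with $D=m$ and consider
each pair. If $A_s$ is light, hold it in memory with one accumulator per nonzero
row, scan $C_t$, and emit the nonzero results at the end of each column.
Otherwise, if $C_t$ is light, do the symmetric thing. If neither is light,
$A_sC_t$ is a single inner product, computed by merging the two lists. Each pair
is scanned once, so \eqref{eq:pairs} gives the bound. \qed
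\end{proof}

\subsection{Monte Carlo algorithm overview}

For $w=U,U/2,\dots,1$, the \emph{cell} $(u,v)$ of width $w$ is the set of
positions $(i,j)$ with $\lfloor i/w\rfloor=u$ and $\lfloor j/w\rfloor=v$. A cell
is \emph{occupied} if $AC$ has a nonzero entry in it. At most $Z$ cells of any
one width are occupied, and we find them by examining the quarters of the
occupied cells of twice that width. Section~\ref{sec:masked} shows how to compute
a list of entries of a product. Section~\ref{sec:cells} shows that examining a
list of cells is an instance of the same task.

\subsection{Masked matrix multiplication in the I/O model}\label{sec:masked}

\begin{lemma}\label{lem:masked}
Let $A$ and $C$ be any matrices with at most $N$ nonzeros in total, where
$N\ge M$. Let $L$ be a list of $q\le4N^2/M$ distinct positions. The entries of
$AC$ at these positions can be written to disk deterministically in
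$\tO\big(\frac NB(1+\sqrt{q/M})\big)$ I/Os.
\end{lemma}

\begin{proof}
Put $c=1+\sqrt{q/M}$ and form strips with $D=N/c$. From $\sqrt{q/M}\le2N/M$ we
get $D\ge M/3$ and $q\le2cN$. In particular, sorting the input or $L$ costs
$\tO(cN/B)$ I/Os. Sort each strip by inner index. Label every position with its
pair $(s,t)$, by sorting $L$ on each coordinate and merging with the strip
boundaries, and then sort $L$ by label. Let $q_{st}$ be the number of positions
labeled $(s,t)$.

Consider each pair in turn. If neither strip is light, then $q_{st}\le1$ and one
scan suffices. If exactly one is light, say $A_s$, then $C_t$ is a single column.
In one scan, copy out those entries of $C_t$ whose inner index occurs in $A_s$.
There are at most $D$ of them, and using the copy in place of $C_t$ leaves
$A_sC_t$ unchanged.

So we may assume that both strips are light. Apply Lemma~\ref{lem:scan}
$\lceil q_{st}/m\rceil\le1+q_{st}/m$ times, at $O(D/B)$ I/Os each. A constant
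number of scans per pair is paid for by \eqref{eq:pairs}. Since
$\sum_{s,t}q_{st}=q\le c^2M$, the total apart from sorting is
\[
O\Big(\frac{N^2}{DB}+\frac qM\cdot\frac DB\Big)=O\Big(\frac{cN}B\Big),
\]
as required. \qed
\end{proof}

\subsection{Detecting occupied cells}\label{sec:cells}

Freivalds' test~\cite{Fre} does not need subtraction.

\begin{lemma}\label{lem:test}
Let $Q$ be a nonzero matrix over a semiring. Keep each row and each column
independently with probability $1/2$. The sum of the remaining entries is nonzero
with probability at least $1/4$.
\end{lemma}

\begin{proof}
First take a list containing an element $x\ne0$, and sum a uniformly random
sublist. Once all choices except the one for $x$ are fixed, the sum is $s$ or
$s+x$ with equal probability, for some $s$. If $s=0$, then $s+x\ne0$. So the sum
is nonzero with probability at least $1/2$.

Applied to a nonzero row of $Q$, this shows that with probability at least $1/2$
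some row has a nonzero sum over the kept columns. In that event, apply it again
to the list of these row sums. \qed
\end{proof}

A \emph{trial} at width $w$ draws independent uniform subsets $I,J\subseteq[U]$
and forms the matrices
\[
[A']_{u,k}=\sum_{i\in I,\ \lfloor i/w\rfloor=u}[A]_{i,k},
\qquad
[C']_{k,v}=\sum_{j\in J,\ \lfloor j/w\rfloor=v}[C]_{k,j}.
\]
They have at most $N$ nonzeros in total and take $\tO(N/B)$ I/Os to build. For
$A'$, read $A$ in row order and toss a coin for each nonzero row. Rename the kept
rows, sort, and add up entries with equal coordinates. The matrix $C'$ is built
symmetrically.

By distributivity, $[A'C']_{u,v}$ is the sum of $[AC]_{i,j}$ over the positions
of cell $(u,v)$ that lie in $I\times J$. It is therefore always zero if the cell
is unoccupied. If the cell is occupied, it is nonzero with probability at least
$1/4$, by Lemma~\ref{lem:test}.

\subsection{The algorithm and its I/O complexity}

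\begin{proof}[Theorem~\ref{thm:main}, part (a)]
Let $L$ consist of the single cell of width $U$. For $w=U,U/2,\dots,2$ do the
following.
\begin{enumerate}
\item Run $8\log U$ independent trials at width $w$. In each, evaluate $A'C'$ on
$L$ by Lemma~\ref{lem:masked}, and mark the cells that get a nonzero value.
\item Replace $L$ by the list of the four quarters of every marked cell.
\item If $|L|>4N^2/M$, run algorithm (b) on $A$ and $C$, and stop.
\end{enumerate}
After the loop $L$ is a list of positions. Evaluate $AC$ on $L$ by
Lemma~\ref{lem:masked}, and emit the nonzero results.

\smallskip\noindent
\emph{Correctness.}
Nothing is emitted before the last step or the call to (b). So every emitted
value is exact, and none is emitted twice. Think of all trials as drawn in
advance. A fixed occupied cell gets the value zero in all trials of its width
with probability at most $(3/4)^{8\log U}\le U^{-3}$. There are fewer than $U^2$
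cells of width at least $2$, so with probability at least $1-1/U$ this happens to
none of them. In that case, by induction, $L$ always contains every occupied cell
of the current width, and no nonzero entry is missed.

\smallskip\noindent
\emph{Cost.}
Only occupied cells are marked, so $|L|\le4Z$ after step~2. Each of the
$O(\log^2U)$ calls to Lemma~\ref{lem:masked} therefore has $q\le\max(1,4Z)$, and
step~3 ensures $q\le4N^2/M$. Together the calls take
\[
\tO\Big(\frac NB\Big(1+\min\Big(\sqrt{Z/M},\,N/M\Big)\Big)\Big)
\]
I/Os. Building the trials and updating $L$ take a constant number of sorts of
$O(N+q)$ words per call, which is within the bound of the lemma. Finally, (b) is
called only if $4Z\ge|L|>4N^2/M$. The minimum above is then $N/M$, so the cost of
(b) is covered as well. \qed
\end{proof}

\section{Lower bound}\label{sec:lower}

We use the dense rectangular instance of~\cite{PS} and the phase argument
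of~\cite{HK,ITT}.

\begin{proof}[Theorem~\ref{thm:lower}]
Let $n=\lfloor\sqrt Z\rfloor$ and $d=\lfloor N/n\rfloor$, so that
$n\ge\sqrt Z/2$ and $nd\ge N/2$. Fill an $n\times d$ matrix $A$ and a $d\times n$
matrix $C$ with distinct indeterminates $a_{ik}$ and $c_{kj}$, and pad with
zeros. The semiring is that of polynomials with nonnegative integer coefficients.
Fix a correct execution, and let $T$ be its number of I/Os.

Call a nonempty subsum of $\sum_ka_{ik}c_{kj}$ a \emph{piece} of $(i,j)$. A piece
determines its position. Regard adding $0$ and multiplying by $1$ as copying.
Then an indeterminate arises only by copying. A piece of $(i,j)$ arises only by
copying, by adding two pieces of $(i,j)$, or by multiplying some $a_{ik}$ and
$c_{kj}$. Indeed, a piece is homogeneous of degree two with coefficients $1$, so
two factors other than $1$ must be linear forms. Each of them is a single
indeterminate, since no two monomials of a piece share one.

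Trace every emitted value back through these operations, and call the
multiplications reached \emph{useful}. There are $n^2d$ of them, one for each
triple $(i,k,j)$. In particular the whole input is read, so $T=\Omega(N/B)$. This
proves the theorem if $N<M$, so assume $N\ge M$.

Cut the execution into phases of $\lfloor M/B\rfloor$ I/Os. At most $2M$ values
\emph{enter} a phase, by being read or by being in memory at its start. At most
$2M$ values \emph{leave} it, by being written or by being in memory at its end.
The positions with a useful multiplication in the phase are of two kinds.
\begin{itemize}
\item No piece of $(i,j)$ enters or leaves. Then its whole trace lies in the
phase, so all of row $i$ of $A$ and column $j$ of $C$ enter. There are at most
$(2M/d)^2$ such positions, with at most $4M^2/d$ useful multiplications in all.
\item Some piece of $(i,j)$ enters or leaves. There are at most $4M$ such
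positions. At most $2\sqrt M$ rows of $A$ have more than $\sqrt M$ entering
entries. Each of these rows takes part in at most $2M$ useful multiplications in
the phase, one per entering entry of $C$. A position in any other row has at most
$\sqrt M$. This gives at most $8M^{3/2}$ in all.
\end{itemize}
Hence there are at least $n^2d/(4M^2/d+8M^{3/2})$ phases, and
\[
T+\frac MB=\Omega\Big(\min\Big(\frac{n^2d^2}{MB},\frac{n^2d}{B\sqrt M}\Big)\Big)
=\Omega\Big(\min\Big(\frac{N^2}{MB},\frac{N\sqrt Z}{B\sqrt M}\Big)\Big).
\]
Since $M/B\le N/B=O(T)$, the theorem follows. \qed
\end{proof}

\end{document}
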